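\documentclass[journal,10pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\RH}{\mathcal{RH}_{\infty}}
\newcommand{\Linfty}{\mathcal{L}_{\infty}}
\newcommand{\Lone}{\mathcal{L}_{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tg}{\widetilde\gamma}
\newcommand{\tmax}{t_{\max}}

\title{The Critical H\"older Exponent of Time-Varying Gains for the Funnel-Precompensated Disturbance Observer}
\author{Claude}
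\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The funnel-precompensated disturbance observer of Kim and Berger keeps all signals bounded for minimum-phase linear plants of relative degree $r$ whose constant high-frequency gain is close to the design gain. For $r\geq3$, we show that arbitrarily small time variations of that gain can destroy this guarantee, and that the critical H\"older exponent is $r-5/2$. Above it, all signals are bounded if the relative gain error stays uniformly below one. Below it, and for $r\neq4$, every admissible design has a finite escape time under a suitable transient disturbance and an arbitrarily small variation around the design gain. For $r=4$, every design can escape below exponent $5/4$, and an explicit design can diverge below $3/2$. For $r\leq2$, measurable gains with positive bounds are tolerated.
\end{abstract}

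\section{Introduction}
Kim and Berger \cite{kim2026} construct a disturbance observer (DOB) by feeding a nominal-model residual into a cascade of funnel pre-compensators (FPCs) and a terminal funnel controller. They prove global boundedness for all bounded disturbances. For relative degree $r\geq3$, the plant gain must lie in a small interval around the design gain. Since this looks like a small-gain condition, one might expect that the gain can also move within the interval. Every internally stable $Q$-filter DOB tolerates sufficiently small measurable gain variations, and so does funnel control with measured output derivatives \cite{berger2021}.

The closed-loop FPC theory in \cite{berger2018fpc,berger2018tac,lanza2022} assumes a constant gain, as does the input-filter design in \cite{schaa2026}. The open-loop feasibility result of \cite{berger2018fpc} admits a $C^1$ coefficient, but presupposes a bound on its product with the $(r-1)$st output derivative. We know of no earlier closed-loop result for the cascade with $r\geq3$ and a time-varying gain.

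We determine how much regularity the gain needs. For $r\geq3$, $r\neq4$, and $\alpha<r-5/2$, Theorem~\ref{thm:escape} constructs a transient disturbance and a gain, arbitrarily $C^\alpha$-close to the design gain, that produce finite escape. It applies to every admissible design, even when the plant is otherwise known exactly. For $r=4$, it gives finite escape for $\alpha<5/4$ and, for some designs, divergence for $\alpha<3/2$. Thus, when $r\geq4$, no bounds on the amplitude and rate of the variation suffice. Conversely, Theorem~\ref{thm:bounded} proves boundedness for every $\alpha>r-5/2$ if the relative gain error stays uniformly below one. For $r\leq2$, no regularity is needed.

The exponent has the following origin. The cascade is driven by an auxiliary signal. When that signal changes sign with a large slope $S$, the interstage errors cross their funnels and reach the opposite boundary at speed $S^{1/2}$. They stop within time $S^{-1}$, which takes a control spike of height $S^{r-1/2}$. A $C^\alpha$ gain can change by $S^{-\alpha}$ during the spike and leave a net impulse of size $S^{r-3/2-\alpha}$. This exceeds $S$ exactly when $\alpha<r-5/2$. Tuning a rough coefficient to successively faster motions is a classical idea, used by Coffman and Ullrich \cite{coffman1967} for a nonlinear oscillator and by Colombini, De~Giorgi, and Spagnolo \cite{colombini1979} for wave equations.

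\emph{Notation:} $s$ is the Laplace variable, $\partial:=\dd/\dd t$, $\RH$ is the set of stable proper real-rational transfers, and $\one$ is a vector of ones. We write $\abs{\cdot}$ for the maximum norm of a vector and for the length of an interval. The norm of $C^\alpha$ is the sum of the supremum norms of the derivatives up to order $\lfloor\alpha\rfloor$ and, for noninteger $\alpha$, the H\"older seminorm of the last one. The set $\Phi_k$ consists of the $\varphi\in C^k([0,\infty))$ with bounded derivatives of orders $0,\ldots,k$, $\varphi(t)>0$ for $t>0$, and $\liminf_{t\to\infty}\varphi(t)>0$. Positive constants $c,C$ may change from line to line, and $f\asymp g$ means $cg\leq f\leq Cg$. Differential relations hold almost everywhere.

\section{Problem Formulation and FPC-DOB}
We insert an actuator gain $\kappa(t)$ into the single-input single-output loop of \cite{kim2026}:
\begin{equation}
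 y=P(\kappa u+d),\quad u=u_c+v,\quad u_c=\mathcal C(w-y).
 \label{eq:plant}
\end{equation}
Throughout, $w,d\in\Linfty$, and $\kappa$ is measurable with values in a compact subset of $(0,\infty)$.

\begin{assumption}\label{ass:plant}
The plant $P=B_{\rm p}/A_{\rm p}$, the nominal model $P_{\rm n}=B_{\rm n}/A_{\rm n}$, and the proper controller $\mathcal C=N_c/D_c$ are coprime fractions with monic denominators. The polynomials $B_{\rm p}$, $B_{\rm n}$, and $\chi:=A_{\rm n}D_c+B_{\rm n}N_c$ are Hurwitz. Both $P$ and $P_{\rm n}$ have relative degree $r\geq1$ and positive high-frequency gain. That of $P$ is denoted by $\gamma$.
\end{assumption}

For a monic Hurwitz $\Lambda$ with $\deg\Lambda=\deg A_{\rm n}$, the residual is
\begin{equation}
 e_F:=\frac{A_{\rm n}}{\Lambda}y-\frac{B_{\rm n}}{\Lambda}u_c.
 \label{eq:residual}
\end{equation}
The linear blocks in \eqref{eq:plant}--\eqref{eq:residual} are realized minimally and start at zero. Put $m:=r-1$ and $z_0:=e_F$. For $i=1,\ldots,m$, the $i$th FPC is
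\begin{equation}
\begin{gathered}
 \dot\xi_{i,j}=\xi_{i,j+1}+a_je_i+p_j\nu_i,\qquad j=1,\ldots,r,\\
 z_i:=\xi_{i,1},\quad e_i:=z_{i-1}-z_i,\quad
 \nu_i:=\frac{e_i}{1-\rho_i^2\varphi^2e_i^2},
\end{gathered}
\label{eq:fpc}
\end{equation}
where $\xi_{i,r+1}:=\tg v$. With $z:=z_m$ and $\sigma(q):=q/(1-q^2)$, the terminal law is
\begin{equation}
\begin{gathered}
 \omega_1:=\phi z,\quad \omega_{k+1}:=\phi z^{(k)}+\sigma(\omega_k),\quad 1\leq k<r,\\
 \omega:=\omega_r,\qquad v:=-\sigma(\omega).
\end{gathered}
\label{eq:terminal}
\end{equation}

\begin{assumption}[Admissible design]\label{ass:design}
We have $\tg,\rho_i,a_j>0$, $\varphi\in\Phi_r$, and $\phi\in\Phi_1$. For $r\geq2$, let $A_f\in\R^{r\times r}$ have first column $-(a_1,\ldots,a_r)^\top$, ones on the superdiagonal, and zeros elsewhere. For some
$X_f=\left[\begin{smallmatrix}X_{11}&X_{12}\\X_{12}^\top&X_{22}\end{smallmatrix}\right]\succ0$
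with $X_{11}\in\R$ and $A_f^\top X_f+X_fA_f\prec0$,
\[
 p_1=1,\qquad (p_2,\ldots,p_r)^\top=-X_{22}^{-1}X_{12}^\top.
\]
The initial state lies in the domain where all $\abs{\rho_i\varphi e_i}$ and $\abs{\omega_k}$ are less than one.
\end{assumption}

The designs of \cite{kim2026} have $\rho_1=1$ and $\rho_2=\cdots=\rho_m>1$. The derivatives in \eqref{eq:terminal} are explicit functions of $t$, $e_F$, and the FPC states \cite{berger2018fpc,lanza2022}. The closed loop is thus a locally Lipschitz Carath\'eodory equation, with a unique maximal solution on some $[0,\tmax)$.

We call the loop \emph{bounded} if $\tmax=\infty$, all states and $u,v,y$ are bounded, and all $\abs{\rho_i\varphi e_i}$ and $\abs{\omega_k}$ stay below a constant less than one. For $\kappa\equiv1$, boundedness is \cite[Thm.~1]{kim2026}. For $r\geq3$, that theorem uses the mismatch condition of \cite{lanza2022}, which implies $\abs{\gamma/\tg-1}<1/7$.

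\section{Interstage-Error Structure}
Define
\[
 a(s):=\sum_{j=1}^ra_js^{r-j},\qquad p(s):=\sum_{j=1}^rp_js^{r-j}.
\]
The monic polynomial $p$ is Hurwitz. Indeed, let $\hat A$ be the companion matrix formed like $A_f$ from $p_2,\ldots,p_r$. The lower right block of $X_fA_f$ equals $X_{22}\hat A$, so $\hat A^\top X_{22}+X_{22}\hat A\prec0$. Let $h_p$ be the impulse response of $1/p$.

The normalized errors and injections are
\[
 x_i:=\varphi e_i,\quad \zeta_i:=\varphi\nu_i=\sigma_i(x_i),\quad
 \sigma_i(q):=\frac{q}{1-\rho_i^2q^2}.
\]
With $k_i:=\sigma_i'(x_i)$, direct differentiation gives
\begin{equation}
 k_i\geq1,\quad \abs{\zeta_i}\leq Ck_i^{1/2},\quad
 \abs{\sigma_i''(x_i)}\leq Ck_i^{3/2}.
 \label{eq:sigma}
\end{equation}

\begin{lemma}[Bounds imposed by the funnels]\label{lem:structure}
Let Assumptions~\ref{ass:plant}--\ref{ass:design} hold and fix $t_0\in(0,\tmax)$. The signals $e_F,e_i,\nu_i$ belong to $W^{r,\infty}_{\rm loc}$. On $[t_0,\tmax)$, the signals $e_F$, $e_i$, $z,\ldots,z^{(r-1)}$, $y$, $u_c$ are bounded, as are $\sigma(\omega_k)$ and $\dot\omega_k$ for $k<r$. For a polynomial $R$ of degree less than $r$,
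\begin{align}
 \dot\omega&=\phi z^{(r)}+O(1),\label{eq:omega}\\
 e_F^{(r)}+R(\partial)e_F&=\gamma(\kappa v+d)+O(1),\label{eq:channel}\\
 z_i^{(r)}&=\tg v+a(\partial)e_i+p(\partial)\nu_i,\label{eq:stage}\\
 \dot x_i&=\zeta_{i-1}-\zeta_i+O(1),\label{eq:chain}
\end{align}
with $i\geq1$ in \eqref{eq:stage} and $i\geq2$ in \eqref{eq:chain}. If $\gamma=\tg$, then \eqref{eq:chain} also holds for $i=1$, with
\begin{equation}
 \zeta_0:=\varphi b,\qquad
 b:=\frac{\gamma}{p(s)}\bigl[(\kappa-1)v+d\bigr].
 \label{eq:b}
\end{equation}
The bounds depend only on the plant, the design, $\norm{w}_\infty$, an upper bound for $\kappa$, and the solution on $[0,t_0]$.
\end{lemma}

\begin{proof}
The domain conditions bound $e_i$, $z$, and $e_F=z+\sum_ie_i$. With $\omega_0:=0$,
\[
 \dot\omega_k=\phi z^{(k)}+\dot\phi z^{(k-1)}+\sigma'(\omega_{k-1})\dot\omega_{k-1}.
\]
We use the standard funnel induction, cf.~\cite{berger2021}. If the last two terms are bounded and $k<r$, then $\dot\omega_k=-\sigma(\omega_k)+O(1)$. This bounds $\sigma(\omega_k)$, $\dot\omega_k$, and $z^{(k)}$. At $k=r$ we obtain \eqref{eq:omega}.

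The controller equation and \eqref{eq:residual} give
\begin{equation}
 y=\frac{B_{\rm n}N_c}{\chi}w+\frac{\Lambda D_c}{\chi}e_F,\quad
 u_c=\frac{A_{\rm n}N_c}{\chi}w-\frac{\Lambda N_c}{\chi}e_F,
 \label{eq:recovery}
\end{equation}
so $y$ and $u_c$ are bounded. Apply $P^{-1}$ to the first identity. The transfer acting on $w$ then lies in $\RH$, and the one acting on $e_F$ is $\gamma^{-1}(s^r+R(s))$ plus an element of $\RH$. This proves \eqref{eq:channel} and $e_F\in W^{r,\infty}_{\rm loc}$.

If $z_{i-1}\in W^{r,\infty}_{\rm loc}$ and $e_i\in W^{k,\infty}_{\rm loc}$ with $k<r$, then \eqref{eq:fpc}, read from $j=r$ down to $j=1$, gives $e_i\in W^{k+1,\infty}_{\rm loc}$. This proves the regularity claim. Eliminating $\xi_{i,2},\ldots,\xi_{i,r}$ gives \eqref{eq:stage}.

Subtract consecutive equations \eqref{eq:stage} and divide by $p$. Since $(s^r+a(s))/p(s)-s\in\RH$,
\begin{equation}
 \dot e_i=\nu_{i-1}-\nu_i+H_1e_i+H_2e_{i-1}+f_i,\quad i\geq2,
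 \label{eq:exactchain}
\end{equation}
where $H_1,H_2\in\RH$ and $p(\partial)f_i=0$. The decaying function $f_i$ is determined by the solution on $[0,t_0]$. Multiplication by $\varphi$ gives \eqref{eq:chain}. For $i=1$ and $\gamma=\tg$, subtract \eqref{eq:stage} from \eqref{eq:channel} and argue in the same way.
\end{proof}

\begin{lemma}[Continuation]\label{lem:continuation}
Under the assumptions of Lemma~\ref{lem:structure}, the loop is bounded if $r=1$, or if $r\geq2$ and $\dot e_1,\nu_1,\ldots,\nu_m$ are bounded on $[t_0,\tmax)$.
\end{lemma}

\begin{proof}
Let $r\geq2$. Bounded $\nu_i$ keeps $\abs{\rho_i\varphi e_i}$ away from one, so bounds on derivatives of $e_i$ carry over to $\nu_i$. Repeated differentiation of \eqref{eq:exactchain} shows inductively that $e_i$ and $\nu_i$ have $i$ bounded derivatives. Since $a$ and $p$ have degree $m$, \eqref{eq:stage} gives $z^{(r)}=\tg v+O(1)$. For $r=1$, \eqref{eq:channel} gives $\dot z=\gamma\kappa v+O(1)$. In both cases, \eqref{eq:omega} and $v=-\sigma(\omega)$ keep $\abs\omega$ away from one, so $v$ and $u$ are bounded.

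Every block is now an observable linear system with bounded inputs and output; the $i$th FPC has inputs $v,e_i,\nu_i$ and output $z_i$. As in \cite{kim2026}, reconstructing the state over a window of fixed length bounds all states. The solution cannot approach the boundary of its domain, so $\tmax=\infty$.
\end{proof}

\section{Escape Below the Critical Exponent}\label{sec:escape}
In this section, Assumptions~\ref{ass:plant}--\ref{ass:design} hold with $r\geq3$ and $\gamma=\tg$. Put $n:=r-2$, and fix $w$ and the initial state. We take $\kappa=1$ and $d=0$ on $[0,1]$, and build $\kappa\in[1/2,3/2]$ by adding smooth pulses to the constant $1$. After finitely many pulses the solution is global by Theorem~\ref{thm:bounded}, whose proof does not use this section.

By Lemma~\ref{lem:structure}, one constant $C_0$ bounds $\abs{\zeta_i(1)}$ and the $O(1)$ terms in \eqref{eq:chain} on $[1,\infty)$, for all such $\kappa$ and $d$. Since $\sigma_i$ is increasing, for $1\leq t\leq t'$,
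\begin{equation}
\begin{aligned}
 \zeta_i(t')&\leq\max\bigl\{\zeta_i(t),\ \max\nolimits_{[t,t']}\zeta_{i-1}+C_0\bigr\},\\
 \zeta_i(t')&\geq\min\bigl\{\zeta_i(t),\ \min\nolimits_{[t,t']}\zeta_{i-1}-C_0\bigr\}.
\end{aligned}
\label{eq:comparison}
\end{equation}

Let $t_c\geq2$ lie to the right of the supports of $d$ and $\kappa-1$, so that $p(\partial)b=0$ from $t_c$ onward. We call $t_c$ an \emph{upward crossing of slope $S>0$} if
\[
 b(t_c)=0,\quad \dot b(t_c)=S,\quad \zeta_i(t_c)\leq mC_0\quad(1\leq i\leq m).
\]
Reversing the signs of all signals defines a downward crossing. The relations used below are invariant under this reversal, so we describe only upward crossings.

Fix $\eta\in(0,1/8)$, and fix $L>1$ such that
\[
 \tfrac14(L-1)^2\inf_{t\geq1}\varphi(t)>1+2\sum_i\rho_i^{-1}.
\]
Landau symbols in this section refer to $S\to\infty$. They are uniform in $t_c$, in the past of the solution, and in the parameter $J$ below.

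\begin{lemma}[One gain pulse]\label{lem:pulse}
Let $t_c$ be an upward crossing of sufficiently large slope $S$, with
\begin{equation}
 S/2\leq\dot b\leq2S\quad\text{on }I_c:=[t_c,t_c+LS^{-1/2}].
 \label{eq:monotone}
\end{equation}
Let $\abs J\leq S^{4/3}$, $\tau:=S^{\eta-1}$, and $\alpha\geq0$. There is a smooth pulse, supported in an interval $(t_-,t_+)\subset I_c$ of length $\tau$ and with $C^\alpha$ norm at most
\begin{equation}
 C\abs JS^{-1/2}\tau^{n-\alpha},
 \label{eq:cost}
\end{equation}
whose addition to $\kappa$ changes $b$ by a function $\tilde b$ with
\begin{equation}
\begin{aligned}
 \tilde b^{(j)}(t_+)&=O(\abs J\tau^{n-j}),\qquad 0\leq j<n,\\
 \tilde b^{(n)}(t_+)&=J(1+o(1)).
\end{aligned}
\label{eq:kick}
\end{equation}
The new $b$ satisfies $b(t_+)\asymp S^{1/2}$. Its first zero after $t_+$, if it exists and is simple, is a downward crossing.
\end{lemma}

\begin{proof}
The total distance to the upper funnel boundaries is $\Upsilon:=\sum_i(\rho_i^{-1}-x_i)$. It lies in $(0,2\sum_i\rho_i^{-1})$, and Lemma~\ref{lem:structure} gives
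\begin{equation}
 \dot\Upsilon=\zeta_m-\zeta_0+O(1),\qquad
 \dot e_F=-\dot\Upsilon/\varphi+O(1).
 \label{eq:gap}
\end{equation}
Set $\lambda:=S^{(1-\eta)/2}$. Then $\lambda=o(S^{1/2})$ and $1/\lambda=o(\tau S^{1/2})$.

\emph{Step 1: The last stage arrives last.}
Suppose that, on some interval $[t_c,t_e]$,
\begin{equation}
 b(t')\geq\min\{b(t),cS^{1/2}\}\quad\text{whenever }t\leq t'.
 \label{eq:almostmonotone}
\end{equation}
We claim that, for $t\in[t_c,t_e]$,
\begin{equation}
 \zeta_m(t)\geq\lambda\quad\Longrightarrow\quad
 \Upsilon\leq C/\lambda\ \text{ on }[t,t_e].
 \label{eq:latch}
\end{equation}
Since $\zeta_i(t_c)\leq mC_0$, the upper bound in \eqref{eq:comparison} gives times $t_c\leq t_0'\leq\cdots\leq t_m'=t$ with $\zeta_i(t_i')\geq\lambda-(m-i)C_0$. By \eqref{eq:almostmonotone}, $\zeta_0\geq c\lambda$ on $[t_0',t_e]$. The lower bound in \eqref{eq:comparison} then gives $\zeta_i\geq c\lambda$ on $[t_i',t_e]$, successively for $i=1,\ldots,m$. Hence $\rho_i^{-1}-x_i\leq C/\lambda$ there, which proves \eqref{eq:latch}.

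\emph{Step 2: Placing the pulse.}
Consider the solution without the new pulse. It satisfies \eqref{eq:almostmonotone} on $I_c$. The signal $\zeta_m$ reaches $\lambda$ by time $t_c+(L-1)S^{-1/2}$, because otherwise \eqref{eq:monotone}, \eqref{eq:gap}, and the choice of $L$ would make $\Upsilon$ negative.

On the other hand, \eqref{eq:comparison} gives $\zeta_i\leq CS^{1/2}$ on $I_c$, so $\dot x_m\leq CS^{1/2}$ wherever $x_m\geq0$. Since $x_m(t_c)\leq\sigma_m^{-1}(mC_0)$, we have $\Upsilon\geq c$ on $[t_c,t_c+cS^{-1/2}]$. On the rest of $I_c$, $\zeta_0\asymp S^{1/2}$. By \eqref{eq:latch}, the function $\Upsilon-\tau\zeta_0/2$ therefore has a first zero $t_-\in I_c$, with
\[
 cS^{-1/2}\leq t_--t_c\leq(L-1)S^{-1/2}.
\]
Put $b_-:=b(t_-)\asymp S^{1/2}$ and $t_+:=t_-+\tau$. Fix $\psi\in C_c^\infty(0,1)$ with $\psi^{(n)}(1/2)=(-1)^{r+1}$. On $[t_-,t_+]$, redefine $\kappa$ by
\[
 1-\frac1{\kappa(t)}=\Delta\,\psi_\tau(t),\quad
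 \psi_\tau(t):=\psi\Bigl(\frac{t-t_-}{\tau}\Bigr),\quad
 \Delta:=\frac{J\tau^n}{b_-}.
\]
Then $\abs\Delta\leq CS^{\eta-1/6}=o(1)$, and \eqref{eq:cost} follows.

\emph{Step 3: The residual has a corner.}
From now on, all signals belong to the new solution. Since $(\kappa-1)v=(1-1/\kappa)\kappa v$, \eqref{eq:channel} and \eqref{eq:b} give
\begin{equation}
 \tilde b=\Delta\,h_p*\bigl[\psi_\tau\bigl(e_F^{(r)}+R(\partial)e_F+O(1)\bigr)\bigr].
 \label{eq:convolution}
\end{equation}
Here $h_p^{(j)}(0)=0$ for $j<n$ and $h_p^{(n)}(0)=1$. Thus, for $t_-\leq t'\leq t\leq t_+$, the $k$th $t'$-derivative of $h_p^{(j)}(t-t')\psi_\tau(t')$ is $O(\tau^{n-j-k})$. Integrating by parts at most $n+1$ times, until only $\dot e_F$ remains, gives
\[
 \abs{\tilde b(t)}\leq C\abs\Delta\Bigl(1+\max_{[t_-,t]}\abs{\dot e_F}\Bigr),
 \qquad t\in[t_-,t_+].
\]
As long as $\abs{\tilde b}\leq b_-/2$, we have $\zeta_0\asymp S^{1/2}$. Also $\Upsilon(t_-)=o(1)$, so every $\zeta_i(t_-)$ tends to infinity with $S$. Hence \eqref{eq:comparison} gives $0<\zeta_i\leq CS^{1/2}$. By \eqref{eq:gap}, $\dot e_F=O(S^{1/2})$, and therefore $\tilde b=o(b_-)$. By continuity these bounds hold on all of $[t_-,t_+]$. In particular, $b=b_-(1+o(1))$ there, and \eqref{eq:almostmonotone} holds with $t_e=t_+$.

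From $t_-$ until $\zeta_m$ reaches $\lambda$, \eqref{eq:gap} gives $\dot\Upsilon=-\zeta_0(t_-)(1+o(1))$. From then on, $\Upsilon=o(\tau b_-)$ by \eqref{eq:latch}. Since $\Upsilon(t_-)=\tau\zeta_0(t_-)/2$ and $\Upsilon>0$, the change occurs at $t_-+\tau(1/2+o(1))$. Thus, uniformly for $\varsigma\in[0,1]$,
\begin{equation}
 e_F(t_-+\tau\varsigma)-e_F(t_-)
 =\tau b_-\bigl(\min\{\varsigma,\tfrac12\}+o(1)\bigr).
 \label{eq:corner}
\end{equation}

\emph{Step 4: The net impulse.}
Differentiate \eqref{eq:convolution} $j\leq n$ times, evaluate at $t_+$, and move all derivatives from $e_F-e_F(t_-)$ to the kernel. There are no boundary terms. By \eqref{eq:corner}, the result is $O(\abs\Delta b_-\tau^{-j})=O(\abs J\tau^{n-j})$. For $j=n$, only the term with $r$ derivatives on $\psi_\tau$ contributes at leading order:
\[
 \tilde b^{(n)}(t_+)
 =J\Bigl((-1)^r\!\int_0^1\!\psi^{(r)}(\varsigma)\min\{\varsigma,\tfrac12\}\,\dd\varsigma+o(1)\Bigr).
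\]
The integral equals $-\psi^{(n)}(1/2)=(-1)^r$, which proves \eqref{eq:kick}. Finally, $\zeta_i(t_+)>0$, and $\zeta_0\geq0$ up to the next zero of $b$. At that zero, \eqref{eq:comparison} gives $\zeta_i\geq-mC_0$.
\end{proof}

Lemma~\ref{lem:pulse} reduces the construction to a linear problem. The signal $b$ solves $p(\partial)b=0$, and its $n$th derivative may be reset just after each crossing.

\begin{theorem}[Escape under small gain variations]\label{thm:escape}
Let Assumptions~\ref{ass:plant}--\ref{ass:design} hold with $r\geq3$ and $\gamma=\tg$. Fix $w$, the initial state, $\varepsilon>0$, and $\alpha\geq0$. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $r\neq4$ and $\alpha<r-5/2$;
\item[(b)] $r=4$ and $\alpha<5/4$;
\item[(c)] $r=4$, $\alpha<3/2$, and $h_p$ takes a negative value.
\end{enumerate}
Then there are $d\in C_c^\infty(1,2)$ and $\kappa$ with $\norm{\kappa-1}_{C^\alpha}<\varepsilon$ for which $v$ is unbounded on $[0,\tmax)$. In cases (a) and (b), $\tmax<\infty$.
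\end{theorem}

\begin{proof}
Choose $0<\theta<\min\{1/3,\,r-5/2-\alpha\}$, with $\theta>1/4$ in case (b). Choose $\eta\in(0,1/8)$ so that $(1-\eta)(n-\alpha)>1/2+\theta$. We will use only $\abs J\leq CS^{1+\theta}$. Then $\abs J\leq S^{4/3}$ for large $S$, and the cost \eqref{eq:cost} is $O(S^{-c})$.

To create the first crossing, take a solution of $p(\partial)b_*=0$ with $b_*(2)=0$ and $\dot b_*(2)=1$. Its derivatives of orders $2,\ldots,n$ at $t=2$ are free. Cut it off smoothly just to the left of $2$, so that $b_*\leq0$ on $[0,2]$ and $b_*=0$ on $[0,3/2]$. Set $d:=S_0\,p(\partial)b_*/\gamma$, with $S_0$ large. For $\kappa\equiv1$ we have $b=S_0b_*$, and by \eqref{eq:comparison}, $t=2$ is an upward crossing of slope $S_0$.

We now apply Lemma~\ref{lem:pulse} repeatedly to obtain crossings with slopes $S_k\geq cS_0$ and $S_k\to\infty$. Signs are reversed at every second crossing, and we write $S$ for $S_k$.

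\emph{Case (a), $r=3$.}
Here $b(t)=Sh_p(t-t_c)$ for $t\geq t_c$, so \eqref{eq:monotone} holds. Take $J=-4S$. Then $b(t_+)\asymp S^{1/2}$, $\dot b(t_+)=-(3+o(1))S$, and $\ddot b=O(S)$ afterwards. The next crossing follows within time $CS^{-1/2}$ and has slope at least $2S$. The gaps between crossings are summable.

\emph{Case (a), $r\geq5$.}
Now $n\geq3$. Put $\varrho:=(2/3)^{\theta/n}$, so that $\varrho^n>0.87$. At the $k$th crossing set $T:=T_0\varrho^k$ and
\[
 b_j:=\frac{T^{j-1}b^{(j)}(t_c)}{j!}\quad(1\leq j\leq n),\qquad
 \Sigma:=\sum_{j=1}^{n-1}b_j.
\]
We choose $T_0$ small, and then $S_0$ large with $S_0^\theta\geq T_0^{-n}$. The induction hypothesis is
\begin{equation}
 0<\max_jb_j\leq2^{n+2}\min_jb_j,\qquad \Sigma\geq(3/2)^kS_0.
 \label{eq:cone}
\end{equation}
Initially, choose $b_*$ so that all $b_j$ equal $S_0$. By \eqref{eq:cone}, $S=b_1\asymp\Sigma$ and $T^{-n}\leq\Sigma^\theta$. Hence $S^{-1/2}=o(T)$, and \eqref{eq:monotone} holds. Take
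\[
 J:=-n!\,T^{1-n}(\Sigma+b_n)=O(S^{1+\theta}).
\]
In the time scale $T$, the lower-order coefficients of $p$ are $O(T)$. By \eqref{eq:kick}, the function $\varsigma\mapsto b(t_c+T\varsigma)/T$ therefore differs from
\[
 \Pi(\varsigma):=\sum_{j=1}^{n-1}b_j(\varsigma^j-\varsigma^n)
\]
by $(O(T_0)+o(1))\Sigma$ in $C^n([(t_+-t_c)/T,2])$.

We have $\Pi'(0)=b_1$, $\Pi\geq b_1(\varsigma-\varsigma^n)$ on $[0,1]$, $\Pi(1)=0$, and $\Pi'(1)\leq-b_1$. Since $b(t_+)>0$, the next zero of $b$ is simple and lies at $\varsigma=1+O(T_0)+o(1)$. For $1\leq l\leq n$,
\[
 -\frac{\Pi^{(l)}(1)}{l!}
 =\sum_{j=1}^{n-1}\Bigl[\binom nl-\binom jl\Bigr]b_j\in[\Sigma,2^n\Sigma].
\]
After reversing signs and replacing $T$ by $\varrho T$, all new $b_l$ lie in $[\frac34\Sigma,2^{n+1}\Sigma]$. The new sum is at least $\frac34(n-1)\Sigma\geq\frac32\Sigma$, so \eqref{eq:cone} is reproduced. The gaps are at most $2T_0\varrho^k$ and hence summable.

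\emph{Case (b).}
The induction hypothesis is $0\leq\ddot b(t_c)\leq2S^{1+\theta}$, starting from $\ddot b_*(2)=0$. Without the new pulse, $b^{(3)}=O(S^{1+\theta})$. Thus \eqref{eq:monotone} holds, and $\dot b\geq S-CS^\theta$ on $I_c$. Take $J:=-\ddot b(t_c)-S^{1+\theta}$. By \eqref{eq:kick},
\[
\begin{gathered}
 \Gamma:=-\ddot b(t_+)=(1+o(1))S^{1+\theta},\\
 S-CS^{\theta+\eta}\leq\dot b(t_+)\leq(1+o(1))S.
\end{gathered}
\]
On $[t_+,t_++3S^{-\theta}]$ we have $\ddot b=-\Gamma+O(S)$ and $\dot b=O(S)$. Since $b(t_+)=o(S^{1-\theta})$, the next zero of $b$ lies in this interval. The derivative of $\dot b^2+2\Gamma b$ is $O(S^2)$ there, so
\[
 S_{k+1}^2=\dot b(t_+)^2+2\Gamma b(t_+)+O(S^{2-\theta}).
\]
Now $\Gamma b(t_+)\asymp S^{3/2+\theta}$, and $3/2+\theta>2-\theta$. Therefore
\[
 S+cS^{1/2+\theta}\leq S_{k+1}\leq(1+o(1))S,
\]
and the hypothesis is reproduced after reversing signs. It follows that $S_k^{1/2-\theta}\geq ck$. The gaps are $O(k^{-\theta/(1/2-\theta)})$, which is summable because $\theta>1/4$.

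\emph{Case (c).}
The first positive zero $T_p$ of $h_p$ is simple. Otherwise $h_p(\cdot+T_p)=\ddot h_p(T_p)h_p$ with $\ddot h_p(T_p)\geq0$, and $h_p$ would never be negative. The induction hypothesis is
\[
 \abs{\ddot b(t_c)}\leq\bigl(1+\abs{\ddot h_p(T_p)/\dot h_p(T_p)}\bigr)S,
\]
again starting from $\ddot b_*(2)=0$. It implies \eqref{eq:monotone}. Take $J:=S^{1+\theta}$. Then $b(t_+),\dot b(t_+)>0$, and $b(t_++\cdot)/J=h_p+o(1)$ in $C^2([0,T_p+1])$. As $\ddot h_p(0)=1$, the next zero lies at $t_++T_p+o(1)$. It has slope $(1+o(1))\abs{\dot h_p(T_p)}J\geq2S$ and satisfies the hypothesis.

\emph{Conclusion.}
The pulses have disjoint supports, and their norms are $O(S_k^{-c})$. Their sum $\kappa-1$ thus converges in $C^\alpha$ and has norm $O(S_0^{-c})$, which is less than $\varepsilon$ for large $S_0$. By causality, the solution for this $\kappa$ has all the constructed crossings. Since $\abs{\dot b}=S_k\to\infty$ along them, \eqref{eq:b} shows that $v$ is unbounded before the limit of the crossing times. That limit is therefore $\tmax$, and it is finite in cases (a) and (b).
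\end{proof}

The size of $d$ depends on $\varepsilon$. It becomes arbitrarily small when the funnels are narrowed to improve nominal recovery.

\begin{corollary}[Narrow funnels]\label{cor:narrow}
In Theorem~\ref{thm:escape}, let $w=0$ and let the FPC states start at zero. There is $D>0$ such that, for every $\delta>0$, the conclusion holds for the profiles $\varphi/\delta$ and $\phi/\delta$ with $\norm d_\infty\leq D\delta$.
\end{corollary}

\begin{proof}
Divide the states and $y,u,v,d$ by $\delta$. This restores the original profiles and equations, except that the terminal law becomes $v=-\sigma(\omega)/\delta$. The estimates in Lemmas~\ref{lem:structure} and \ref{lem:pulse} use $\abs\omega<1$ but not this law, and the solution vanishes on $[0,1]$. Hence the same $S_0$ and $b_*$ work for every $\delta$.
\end{proof}

\section{Boundedness Above the Critical Exponent}
We need an elementary estimate for Stieltjes integrals in the spirit of Young \cite{young1936}.

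\begin{lemma}[Interpolation]\label{lem:young}
Let $f\in C^\beta([t_0,\infty))$ with $0<\beta<1$, and let $Y$ be absolutely continuous on a compact interval $I\subset[t_0,\infty)$. With the norms of $Y$ taken over $I$,
\[
 \Bigl|\int_IY\,\dd f\Bigr|
 \leq C\norm f_{C^\beta}\norm Y_{\Lone}^\beta
 \bigl(\norm Y_\infty+\norm{\dot Y}_{\Lone}\bigr)^{1-\beta}.
\]
\end{lemma}

\begin{proof}
Assume $\norm f_{C^\beta}=1$ and put $f_h(t):=h^{-1}\int_t^{t+h}f$. Then $\abs{\dot f_h}\leq h^{\beta-1}$ and $\abs{f-f_h}\leq h^\beta$. Integrating the part with $f-f_h$ by parts gives the bound $h^{\beta-1}\norm Y_{\Lone}+h^\beta(2\norm Y_\infty+\norm{\dot Y}_{\Lone})$. Minimize over $h>0$.
\end{proof}

\begin{theorem}[Boundedness for regular gains]\label{thm:bounded}
Let Assumptions~\ref{ass:plant}--\ref{ass:design} hold with $r\geq3$. If $\kappa\in C^\alpha$ for some $\alpha>r-5/2$ and $\norm{\gamma\kappa/\tg-1}_\infty<1$, then the loop is bounded for all $w,d\in\Linfty$.
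\end{theorem}

\begin{proof}
We may assume $\alpha=r-3+\beta$ with $1/2<\beta<1$. Put $g:=\gamma\kappa/\tg$ and $\mu:=1/g$, and collect the stage variables into vectors $e,\nu,x,\zeta\in\R^m$. Fix $t_0\in(0,\tmax)$ and let $T\in(t_0,\tmax)$. All constants below are independent of $T$.

Define the $m\times m$ matrices $N(t)$ and $E(t)$ by
\[
 N_{ij}:=\begin{cases}\mu,&j\leq i,\\ \mu-1,&j>i,\end{cases}\quad
 (Eq)_i:=\begin{cases}(1-g)q_m,&i=1,\\ q_{i-1},&i\geq2.\end{cases}
\]
Then $N^{-1}=I_m-E$. Choose $\vartheta\in(0,1)$ with $\vartheta^m\geq\norm{g-1}_\infty$. The induced norm of $E$ is at most $\vartheta$ for both
\[
 \abs q_1:=\sum_i\vartheta^i\abs{q_i}\quad\text{and}\quad
 \abs q_*:=\max_i\vartheta^i\abs{q_i}.
\]

\emph{Step 1: Reduction to third order.}
Eliminate $v$ from \eqref{eq:channel} and \eqref{eq:stage}, using $z_i=z+\sum_{j>i}e_j$:
\[
\begin{aligned}
 p(\partial)\nu={}&-Ne^{(r)}+(1-\mu)z^{(r)}\one\\
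 &-a(\partial)e-\mu\one\one^\top R(\partial)e+O(1).
\end{aligned}
\]
Set $Y:=\col(\ddot e,\ddot z)$. To the terms of order at least three, apply the identity $fq^{(l)}=\sum_{j=0}^l(-1)^{l-j}\binom lj\partial^j(f^{(l-j)}q)$ with $q=\dot Y$. This gives
\begin{equation}
 p(\partial)\nu=\sum_{j=0}^{r-3}\partial^j(L_j\dot Y)+O(1+\abs{\dot e}+\abs Y),
 \label{eq:divergence}
\end{equation}
with matrices $L_j\in C^\beta$ and $L_{r-3}=[\,-N\ \ (1-\mu)\one\,]$. For intervals $I\subset[t_0,T]$, define
\[
\begin{aligned}
 \cV(I)&:=\int_I\abs Y+\max_j\sup_{I'\subset I}\Bigl|\int_{I'}(\dd L_j)Y\Bigr|,\\
 \cM&:=1+\sup_{\abs I\leq1}\cV(I),
\end{aligned}
\]
where $I'$ ranges over subintervals. The function $\cV$ is finite, monotone, and subadditive. Our aim is to bound $\cM$ independently of $T$, so we may assume that $\cM$ exceeds any fixed constant.

Since $e$ is bounded, the mean value theorem on unit intervals gives $\dot e=O(\cM)$. If $h$ is the impulse response of a stable strictly proper transfer, integration by parts and summation over unit intervals give
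\[
 \int_{t_0}^th(t-t')(L_j\dot Y)(t')\,\dd t'=h(0)(L_jY)(t)+O(\cM).
\]
Apply $1/p$, $s/p$, and $s^2/p$ to \eqref{eq:divergence}. Since $p$ is monic of degree $r-1$,
\begin{equation}
\begin{gathered}
 \nu=O(\cM),\qquad \dot\nu=L_{r-3}Y+O(\cM),\\
 \ddot\nu=L_{r-3}\dot Y+O(\cM+\abs Y).
\end{gathered}
\label{eq:nu}
\end{equation}
Define
\[
 F:=\dot\zeta+N\ddot x,\qquad
 G:=\ddot\zeta+Nx^{(3)}-(1-\mu)\varphi z^{(3)}\one.
\]
Multiplying \eqref{eq:nu} by $\varphi$ and using $\ddot z=O(1)$ gives a constant $C_1\geq1$ with
\begin{equation}
 \abs F\leq C_1\cM,\qquad \abs G\leq C_1(\cM+\abs{\ddot x})
 \quad\text{on }[t_0,T].
 \label{eq:FG}
\end{equation}

\emph{Step 2: A partition of time.}
Starting at $t_0$, set
\[
 S_l:=\max\{\abs{F(t_l)},\cM^{2/3}\},\qquad
 \ell_l:=\frac{S_l}{4C_1\cM}\leq\frac14,
\]
and let $t_{l+1}:=\min\{t_l+\ell_l,T\}$ and $\mathcal I_l:=[t_l,t_{l+1}]$. This reaches $T$ in finitely many steps. Note that $\ell_l\geq S_l^{-1/2}/(4C_1)$, with equality if $S_l=\cM^{2/3}$. We prove by induction on $l$ that
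\begin{equation}
 \max_{\mathcal I_l}\abs{F-F(t_l)}\leq S_l/2,\qquad
 \cV(\mathcal I_l)\leq CS_l^{3/2-\beta}.
 \label{eq:claim}
\end{equation}
Write $S:=S_l$. Let $I$ be the longest initial segment of $\mathcal I_l$ on which $\abs{F-F(t_l)}\leq S/2$. For $l\geq1$, the first inequality at index $l-1$ gives $2S/3\leq S_{l-1}\leq2S$. Hence $\abs F\leq3S$ on the interval $I^-$ obtained by extending $I$ to the left by $cS^{-1/2}$. For $l=0$ the same holds for large $\cM$, because $F$ is bounded on $[t_0/2,t_0]$ and does not depend on $T$.

\emph{Step 3: Pointwise bounds.}
With $K:=\operatorname{diag}(k_i)$ and $Q_i:=\sigma_i''(x_i)\dot x_i^2$,
\begin{equation}
 \ddot x=(I_m-E)(F-\dot\zeta),\quad \dot\zeta=K\dot x,\quad
 \ddot\zeta=K\ddot x+Q.
 \label{eq:second}
\end{equation}
By \eqref{eq:sigma},
\begin{equation}
 c\abs{Q_i}\leq k_i\abs{\dot\zeta_i}^{1/2}\abs{\dot x_i}^{3/2}
 =\abs{\dot\zeta_i}^{3/2}\abs{\dot x_i}^{1/2}
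 =k_i^{-1/2}\dot\zeta_i^2.
 \label{eq:Q}
\end{equation}
Since $\dot\zeta_i$ and $\dot x_i$ have the same sign, $\partial\abs{\dot x}_1\leq-(1-\vartheta)\abs{\dot\zeta}_1+CS$ on $I^-$. As $x$ is bounded, the function $W:=C_2\abs{\dot x}_1-x^\top\dot x$ satisfies, for a large constant $C_2$,
\[
 W\asymp\abs{\dot x},\qquad \dot W\leq-cW^2-\abs{\dot\zeta}_1+CS.
\]
Comparison with the Riccati equation gives $W(t)\leq C(S^{1/2}+(t-\min I^-)^{-1})$. Thus $\abs{\dot x}\leq CS^{1/2}$ from the midpoint of $I^-\setminus I$ onward. Integrating the inequality for $\dot W$ gives
\begin{equation}
 \int_{I'}\bigl(\abs{\dot\zeta}+\abs{\ddot x}\bigr)\leq C\bigl(S^{1/2}+S\abs{I'}\bigr),
 \qquad I'\subset I.
 \label{eq:variation}
\end{equation}
Next let $Z:=\abs{\dot\zeta}_*$. From the same midpoint onward, \eqref{eq:second} and \eqref{eq:Q} give, at a maximizing index $i$,
\[
 \dot Z\leq k_i\bigl[-(1-\vartheta)Z+CS+CS^{3/4}Z^{1/2}\bigr],
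\]
and $k_i\geq cS^{-1/2}Z$. Hence $\dot Z\leq-cS^{-1/2}Z^2$ whenever $Z\geq CS^{3/2}$. A second Riccati comparison yields
\begin{equation}
 \abs{\dot x}\leq CS^{1/2},\qquad
 \abs{\dot\zeta}+\abs{\ddot x}\leq CS^{3/2}\quad\text{on }I.
 \label{eq:pointwise}
\end{equation}

\emph{Step 4: Third derivatives.}
By \eqref{eq:variation} and the choice of $\ell_l$, we have $\int_I(\cM+\abs{\ddot x})\leq CS$. Put $U:=\varphi z^{(3)}-\ddot\zeta_m$. We claim that
\begin{equation}
 \int_I\abs U\leq\int_I\abs{\ddot\zeta_m}+CS.
 \label{eq:U}
\end{equation}
For $r\geq4$, this holds because $z^{(3)}$ is bounded. For $r=3$, \eqref{eq:stage} and \eqref{eq:nu} give $U=\varphi\tg v+O(\cM+\abs{\ddot x})$. Since $\sgn v=-\sgn\omega$, \eqref{eq:omega} implies
\[
 \partial\bigl(\varphi\abs\omega/\phi\bigr)
 \leq-\abs U+\abs{\ddot\zeta_m}+C(\cM+\abs{\ddot x}),
\]
and integration gives \eqref{eq:U}.

Multiplying the definition of $G$ by $I_m-E$ gives
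\begin{equation}
\begin{aligned}
 x_1^{(3)}&=-\ddot\zeta_1+(g-1)U+O(\abs G),\\
 x_i^{(3)}&=-\ddot\zeta_i+\ddot\zeta_{i-1}+O(\abs G),\qquad i\geq2.
\end{aligned}
\label{eq:third}
\end{equation}
Multiply the $i$th equation by $\vartheta^i\sgn\ddot x_i$, sum, and integrate over $I$. By \eqref{eq:U}, the coupling terms contribute at most $\vartheta\int_I\abs{\ddot\zeta}_1+CS$. With \eqref{eq:second} and \eqref{eq:pointwise},
\begin{equation}
 (1-\vartheta)\int_I\abs{K\ddot x}_1\leq CS^{3/2}+2\int_I\abs Q_1.
 \label{eq:absorb}
\end{equation}

\emph{Step 5: The errors leave the boundaries only briefly.}
For a constant $\Omega\geq1$, let $I_a$ be the convex hull of $\{t\in I:\min_ik_i(t)\leq\Omega S\}$, possibly empty. We claim that
\begin{equation}
 \abs{I_a}\leq C_\Omega S^{-1/2}.
 \label{eq:active}
\end{equation}
If $S=\cM^{2/3}$, this holds for $I$ itself. Otherwise some component $F_j$ has constant sign and modulus at least $S/2$ on $I$. At each endpoint of $I_a$, one component of $\zeta$ is $O((\Omega S)^{1/2})$ by \eqref{eq:sigma}. By \eqref{eq:chain} and \eqref{eq:pointwise}, all components are. Integrate $F=\dot\zeta+N\ddot x$ by parts over $I_a$, and use Lemma~\ref{lem:young} with \eqref{eq:variation}:
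\[
\begin{aligned}
 \tfrac12S\abs{I_a}
 &\leq C_\Omega S^{1/2}+\Bigl|\int_{I_a}(\dd N)\dot x\Bigr|\\
 &\leq C_\Omega S^{1/2}+CS^{-\beta/2}\bigl(S^{1/2}+S\abs{I_a}\bigr).
\end{aligned}
\]
For large $\cM$, and hence large $S$, this proves \eqref{eq:active}.

By \eqref{eq:Q} and \eqref{eq:pointwise}, $\abs Q\leq CS\abs{\dot\zeta}$. Thus \eqref{eq:variation} and \eqref{eq:active} give $\int_{I_a}\abs Q\leq C_\Omega S^{3/2}$. On $I\setminus I_a$, the last expression in \eqref{eq:Q} and $\dot\zeta=F-N\ddot x$ give
\[
 \abs Q\leq CS^{-1/2}(S^2+\abs{\ddot x}^2)
 \leq CS^{3/2}+C\Omega^{-1}\abs{K\ddot x},
\]
with $C$ independent of $\Omega$. Fix $\Omega$ so large that the last term is absorbed in \eqref{eq:absorb}. Then $\int_I(\abs{K\ddot x}+\abs Q)\leq CS^{3/2}$. By \eqref{eq:U} and \eqref{eq:third}, the integrals of $\abs{z^{(3)}}$ and $\abs{x^{(3)}}$ obey the same bound. Moreover,
\[
 \int_I\abs{\ddot x}\leq\int_{I_a}\abs{\ddot x}+S^{-1}\int_I\abs{K\ddot x}\leq CS^{1/2}.
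\]
Since $e=x/\varphi$, we conclude that on $I$
\[
 \norm Y_{\Lone}\leq CS^{1/2},\qquad
 \norm Y_\infty+\norm{\dot Y}_{\Lone}\leq CS^{3/2}.
\]

\emph{Step 6: Closing the estimates.}
Lemma~\ref{lem:young} now gives $\cV(I)\leq CS^{3/2-\beta}$. For $t\in I$,
\[
 F(t)-F(t_l)=\int_{t_l}^t\bigl(G+(1-\mu)\varphi z^{(3)}\one\bigr)
 +\int_{t_l}^t(\dd N)\ddot x.
\]
Integrate the term with $z^{(3)}$ by parts, and apply Lemma~\ref{lem:young} and \eqref{eq:FG}. This yields
\[
 \abs{F(t)-F(t_l)}\leq C_1\cM\ell_l+CS^{3/2-\beta}<S/2
\]
for large $\cM$, because $C_1\cM\ell_l=S/4$ and $\beta>1/2$. Thus $I=\mathcal I_l$, which proves \eqref{eq:claim}. The induction used only the first inequality in \eqref{eq:claim}, so the constants do not depend on $l$.

The intervals $\mathcal I_l$ that meet a given interval of length at most one have $\sum\ell_l\leq2$, that is, $\sum S_l\leq8C_1\cM$. Since $S_l\geq\cM^{2/3}$, \eqref{eq:claim} gives
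\[
 \cM\leq1+C\cM^{1-(2\beta-1)/3}.
\]
Hence $\cM$ is bounded independently of $T$. By Step~1, $\dot e$ and $\nu$ are bounded, and Lemma~\ref{lem:continuation} completes the proof.
\end{proof}

\begin{proposition}[Relative degrees one and two]\label{prop:low}
Let Assumptions~\ref{ass:plant}--\ref{ass:design} hold with $r\leq2$. Then the loop is bounded for all $w,d\in\Linfty$ and every measurable $\kappa$ with values in a compact subset of $(0,\infty)$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:continuation} covers $r=1$. For $r=2$, work on $[t_0,\tmax)$ and put
\[
 \Xi:=\omega+\phi\dot x_1/\varphi
 =\phi\dot e_F+\sigma(\omega_1)+\phi\dot\varphi e_1/\varphi.
\]
Lemma~\ref{lem:structure} and \eqref{eq:sigma} give
\[
\begin{aligned}
 \dot\Xi&=\phi\gamma\kappa v+O(1+\abs\Xi),\\
 \dot\omega&=\phi\tg v+(k_1+a_1)(\Xi-\omega)+O(k_1^{1/2}).
\end{aligned}
\]
With $q^+:=\max\{q,0\}$, $\Theta(q):=\min\{1,(1-4q)^+\}$, and a large constant $\Omega\geq1$, define
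\[
 \Psi:=\abs\Xi+\Omega\bigl(\abs\omega-1+\tfrac1{8\Omega}\bigr)^+\Theta(\Xi\sgn\omega).
\]
We claim that $\dot\Psi\leq-c\abs v+C(1+\Psi)$. Where $\abs\omega\leq1-1/(8\Omega)$, this holds because $v$ is bounded. By symmetry, it remains to consider $\omega>1-1/(8\Omega)$, where $v<0$.

If $\Theta(\Xi)>0$, then $\Xi-\omega\leq-1/2$, so $\dot\omega\leq-c\abs v+C$. For $\Xi\leq0$, the term $\Omega\dot\omega$ outweighs the growth of $\abs\Xi$ due to $v$, once $\Omega$ is large. For $\Xi>0$, the coefficient of $\dot\Xi$ in $\dot\Psi$ lies in $[1/2,1]$, and $\dot\Xi\leq-c\abs v+C(1+\abs\Xi)$. This proves the claim.

Since $e_F$ is bounded, every unit interval contains a time at which $\dot e_F$, and hence $\Psi$, is $O(1)$. Gr\"onwall's inequality bounds $\Psi$, and then $\int_I\abs v$ uniformly over $\abs I\leq1$. Thus $\dot e_1$ is bounded. Since $\dot z$ is bounded and $p_2>0$, the equation $\dot\nu_1+p_2\nu_1=\ddot z-a(\partial)e_1-\tg v$ bounds $\nu_1$. Apply Lemma~\ref{lem:continuation}.
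\end{proof}

\begin{remark}[Nominal recovery]
The identity \eqref{eq:recovery} does not involve $\kappa$. Under Theorem~\ref{thm:bounded} or Proposition~\ref{prop:low}, the deviation from the nominal output is therefore $(\Lambda D_c/\chi)e_F$, with $\abs{e_F}<1/\phi+\sum_i1/(\rho_i\varphi)$ for all $t>0$. The output-recovery bounds of \cite{kim2026} carry over unchanged.
\end{remark}

\section{Examples and Remaining Cases}
The tests with $r=3$ and $r=4$ in \cite[Sec.~V]{kim2026} have $\gamma=\tg=1$, so Theorem~\ref{thm:escape} applies to them without retuning. The first can escape under a continuous gain that is uniformly as close to one as desired. The second can escape under a $C^1$ gain with $\abs{\kappa-1}+\abs{\dot\kappa}<\varepsilon$, for any $\varepsilon>0$.

For comparison, take an internally stable $Q$-filter DOB, and let $T_u$ be its transfer from $d$ to $u$, with induced $\Linfty$ gain $\norm{T_u}_{\Lone}$. By the small-gain theorem, it keeps all signals bounded for all $w,d\in\Linfty$ whenever $\norm{\kappa-1}_\infty\norm{T_u}_{\Lone}<1$. Its margin against measurable gain variation is thus positive. For the FPC-DOB with $r\geq3$ and $\gamma=\tg$, this margin is zero.

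To see that case (c) occurs, let $r=4$ and
\[
 p(s)=(s+2)(s^2+2s+2),\qquad s^4+a(s)=(s+1)p(s).
\]
Then $(p_j)=(1,4,6,4)$ and $(a_j)=(5,10,10,4)$. With $\hat\xi:=(\xi_2,\xi_3,\xi_4)^\top-(p_2,p_3,p_4)^\top\xi_1$, the system $\dot\xi=A_f\xi$ becomes
\[
 \dot\xi_1=-\xi_1+\hat\xi_1,\qquad \dot{\hat\xi}=\hat A\hat\xi.
\]
If $\hat A^\top\hat X+\hat X\hat A=-I_3$, then $\xi^\top X_f\xi:=\xi_1^2+\hat\xi^\top\hat X\hat\xi$ is a strict Lyapunov function, and $-X_{22}^{-1}X_{12}^\top=(p_2,p_3,p_4)^\top$. The design is therefore admissible. Its impulse response
\[
 h_p(t)=\tfrac12e^{-2t}+\tfrac12e^{-t}(\sin t-\cos t)
\]
is negative at $t=6$. Together with case (a), this shows that the exponent $r-5/2$ in Theorem~\ref{thm:bounded} cannot be lowered for any $r\geq3$.

We have not settled the endpoint $\alpha=r-5/2$. For $r=4$ and $5/4\leq\alpha\leq3/2$, we do not know whether finite escape is possible, or whether designs with $h_p\geq0$ can diverge. The gains in Theorem~\ref{thm:escape} are tailored to the trajectory, so they rule out worst-case guarantees and say nothing about typical gain variations.

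\end{document}
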